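# Exact worst-case exponential rates for kernel density estimation under association with geometrically decreasing covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel density estimator of a stationary associated sequence with density bounded by $B$ and covariances at most $e^{-\alpha k+o(k)}$. The kernel is a probability density of bounded variation, and the bandwidth satisfies $nh_n\ge1$ and $\log n=o(\log^2h_n)$, as do all the choices $n^{-\beta}$, $0<\beta<1$. We prove exponential inequalities, pointwise and uniform over the real line, whose exponent is asymptotically that of an independent sample of size $\alpha n/(2\log(1/h_n))$. Nothing else is assumed about the joint distributions. An example shows that, for deviations of fixed size, neither the speed nor the rate function can be improved over this class of sequences. For general covariance structures, we also gain a factor $1/h_n$ in the exponent of the pointwise inequality of Henriques and Oliveira, under their assumptions.

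## 1. Introduction

For independent observations, the probability that a kernel density estimator with bandwidth $h_n$ exceeds its mean by $\varepsilon$ behaves like $\exp(-nh_nI(\varepsilon))$ on the logarithmic scale, with an explicit function $I$ (Louani [10]). Less is known for observations that are associated in the sense of Esary, Proschan and Walkup [6]. Consistency was established by Roussas [14] and by Bagai and Prakasa Rao [1]. Henriques and Oliveira [7] then proved a bound of order $\exp(-c\varepsilon^2nh_n^2/p_n)$, where the block length $p_n$ must satisfy a condition involving the covariances. For geometric covariances this condition limits the exponent to the order $(nh_n^3)^{1/2}$.

Douge [4] obtained a further exponential inequality under association and deduced an almost sure rate on compact sets. Other bounds come from the theory of weak dependence. For geometric decay and fixed $\varepsilon$, the inequality of Ragache and Wintenberger [13] has an exponent of order $(nh_n)^{1/4}$, and those of Kallabis and Neumann [9] and Doukhan and Neumann [5] lead to the order $(nh_n)^{1/3}$. The Bernstein inequality of Merlevède, Peligrad and Rio [11] loses only logarithmic factors, but it requires strong mixing, which an associated sequence with geometric covariances need not have.

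This article determines the best exponent that geometric covariance decay can guarantee, including its constant. Suppose that the density is bounded by $B$, the covariances are at most $e^{-\alpha k+o(k)}$, $nh_n\geq 1$ and $\log n=o(\log^2h_n)$. Theorem 4.2 shows that the rate function of the independent case, taken at density level $B$, gives a valid bound at the speed
$$
N_n=\frac{\alpha\,nh_n}{2\log(1/h_n)}.
$$
Section 5 constructs a sequence that attains this bound for every fixed $\varepsilon$, at points depending on $n$, provided $N_n\to\infty$. For $h_n=n^{-1/5}$, the exponent of [7] has order $n^{1/5}$ and that of [5, 9] has order $n^{4/15}$, whereas $N_n$ has order $n^{4/5}/\log n$. A simpler result, Theorem 4.4, covers arbitrary covariances and bandwidths. Under the assumptions of [7], it replaces the pointwise exponent $nh_n^2/p_n$ by $nh_n/p_n$.

The speed $N_n$ reflects the fact that visits to a window of width $h_n$ may come in clusters of length $2\alpha^{-1}\log(1/h_n)$, while longer clusters are negligible. We first prove this on short blocks. The blocks are then joined along Cantor-like sets, an idea of Merlevède, Peligrad and Rio [11]. Two further steps preserve the constant. A sub-Gaussian bound that relies on association lets the gaps occupy a vanishing fraction of the sample. We then average over translates of the set, in the spirit of Janson's fractional covers [8], so that the gaps need no separate estimate.

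## 2. Definitions and assumptions

Variables $X_1,X_2,\dots$ are associated if any two coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance, whenever it exists. We write $c_k=\operatorname{Cov}(X_1,X_{k+1})$ and, for positive bandwidths $h=h_n\to0$,
$$
\hat f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad L_n=\log(1/h_n).
$$
The following assumptions will be used.

**(A1)** The sequence is strictly stationary, associated and square integrable, and $X_1$ has a density $f\le B$.

**(A2)** The kernel $K$ is a right-continuous probability density of bounded variation.

**(A3)** For some $\alpha\in(0,\infty)$, $\limsup_{k\to\infty}k^{-1}\log c_k\le-\alpha$.

**(A4)** $nh_n\ge1$ and $\log n=o(L_n^2)$.

Assumptions (A1) and (A2) are weaker than their counterparts in [7], since $f$ need not be continuous and $K$ need not be differentiable. Put $\psi(u)=e^u-1-u$ and, for $b,\varepsilon>0$,
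$$
I_b(\varepsilon)=\sup_{\theta\ge0}\Big\{\theta\varepsilon-b\int\psi(\theta K(v))\,dv\Big\}.
$$
This is the rate function for upper deviations in the independent case, at a point where the density equals $b$.

Under (A2) we may write $K=K_1-K_2$, where $K_1$ and $K_2$ are nondecreasing, with limits $0$ at $-\infty$ and a common finite limit $V$ at $+\infty$. Let $\mathcal G$ be the class of functions $g=g_1-g_2$ with $g_1,g_2:\mathbb R\to[0,V]$ nondecreasing, and put $\tilde g=g_1+g_2$. The class contains every function $g_x(y)=K((x-y)/h)$. For $g\in\mathcal G$ and a finite set of indices $A$, let
$$
S_A=S_A(g)=\sum_{i\in A}\big(g(X_i)-\mathbb Eg(X_i)\big),\qquad S_n=S_{\{1,\dots,n\}}.
$$
The letter $C$ denotes constants that may depend on the law of the sequence, on $K$ and on parameters declared fixed. They never depend on $n$, $x$, $g$ or the index sets.

We need a standard comparison of covariances (see Newman [12]).

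**Lemma 2.1.** *Let $\Phi,\Psi,\tilde\Phi,\tilde\Psi$ be square integrable functions of an associated vector. If $\tilde\Phi\pm\Phi$ and $\tilde\Psi\pm\Psi$ are nondecreasing, then $|\operatorname{Cov}(\Phi,\Psi)|\le\operatorname{Cov}(\tilde\Phi,\tilde\Psi)$.*

*Proof.* Add the inequalities $\operatorname{Cov}(\tilde\Phi+\Phi,\tilde\Psi-\Psi)\ge0$ and $\operatorname{Cov}(\tilde\Phi-\Phi,\tilde\Psi+\Psi)\ge0$. Then repeat with $-\Phi$ in place of $\Phi$. ∎

Assume (A1). Replacing indicators of half-lines by linear ramps of width $\eta$, Lemma 2.1 gives
$$\operatorname{Cov}(\mathbf 1_{\{X_1>s\}},\mathbf 1_{\{X_{k+1}>t\}})\le c_k\eta^{-2}+2B\eta.$$
Optimizing in $\eta$ and integrating, we recover the bound used in [7]: for every bounded monotone $u$,
$$
\operatorname{Cov}(u(X_1),u(X_{k+1}))\le C(\sup u-\inf u)^2c_k^{1/3}.\tag{2.1}
$$
If $\varphi$ is Lipschitz, the functions $\operatorname{Lip}(\varphi)\sum_{i\in A}\tilde g(X_i)\pm\varphi(S_A)$ are nondecreasing. Hence, for Lipschitz $\varphi,\chi$,
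$$
|\operatorname{Cov}(\varphi(S_A),\chi(S_{A'}))|\le C\operatorname{Lip}(\varphi)\operatorname{Lip}(\chi)\sum_{i\in A,\,j\in A'}c_{|i-j|}^{1/3}.\tag{2.2}
$$
Call the pair $(A,A')$ *$d$-separated* if $j-i\ge d$ for all $i\in A$ and $j\in A'$. Under (A3), with $a=\alpha/4$, every such pair with $d>0$ satisfies
$$
\sum_{i\in A,\,j\in A'}c_{j-i}^{1/3}\le Ce^{-ad}.\tag{2.3}
$$

The exponent $1/3$ would not give the right constant in $N_n$. For functions with small mean it can be replaced by $1/2$. Related estimates for indicators of half-lines are due to Demichev [3].

**Lemma 2.2.** *Under (A1), for all $g\in\mathcal G$ and $k\ge1$,*
$$
\mathbb E|g(X_1)g(X_{k+1})|\le2\big(\mathbb E|g(X_1)|\big)^2+Cc_k^{1/2}.
$$

*Proof.* Let $F$ be the distribution function of $X_1$. The variables $U_i=F(X_i)$ are uniform and associated, and $\operatorname{Cov}(U_1,U_{k+1})\le B^2c_k$ by Lemma 2.1. Almost surely $g(X_i)=u(U_i)$, where $u=g\circ F^{-1}$ on $(0,1)$ and $u=0$ elsewhere. Note that $u\in\mathcal G$. For $\eta>0$ put
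$$
w(z)=|u(z)|+\tilde u(z+\eta)-\tilde u(z-\eta),\qquad u^*(y)=\frac1{2\eta}\int_{y-\eta}^{y+\eta}w(z)\,dz.
$$
Since $|u(y)|\le w(z)$ whenever $|y-z|\le\eta$, we have $|u|\le u^*$. Moreover $\int u^*\le\mathbb E|g(X_1)|+4V\eta$ and $\operatorname{Lip}(u^*)\le3V/(2\eta)$. By Lemma 2.1,
$$
\mathbb E\,u^*(U_1)u^*(U_{k+1})\le\big(\mathbb E|g(X_1)|+4V\eta\big)^2+Cc_k\eta^{-2}.
$$
Take $\eta=c_k^{1/4}$, or let $\eta\to0$ if $c_k=0$. ∎

## 3. Some preliminary results

The first lemma ignores the smallness of the window. Its role is to shorten the gaps needed between blocks.

**Lemma 3.1.** *Under (A1) and (A3), there is $C_0$ such that $\mathbb Ee^{\lambda S_E}\le e^{C_0\lambda^2|E|}$ for all $g\in\mathcal G$, $\lambda\in\mathbb R$ and finite sets $E$.*

*Proof.* By the Cauchy–Schwarz inequality and scaling, it suffices to treat $\lambda>0$ and centered sums of $\xi_i=u(X_i)$, where $u:\mathbb R\to[0,1]$ is monotone. The $\xi_i$ are associated. For $A\subset E$ put
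$$H_A=\exp\Big(\lambda\sum_{i\in A}\xi_i\Big),\qquad Z_A=\mathbb EH_A.$$
Note that $Z_A$ increases with $A$. For integers $d\geq1$, let $R(d)$ be the maximum of $\operatorname{Cov}(H_A,H_{A'})/(Z_AZ_{A'})$ over $d$-separated pairs of subsets of $E$. Empty sets are allowed, so $R(d)\geq0$, and $R(d)=0$ for large $d$.

Take a $d$-separated pair of nonempty sets. With $t=\max A$, split $A$ into
$$
W=A\cap(t-d,t],\qquad W'=A\cap(t-3d,t-d],\qquad A_0=A\cap(-\infty,t-3d].
$$
As $H_W\le e^{\lambda d}$ and $H_{W'}\le e^{2\lambda d}$, the function $e^{2\lambda d}H_W+e^{\lambda d}H_{W'}-H_WH_{W'}$ is nonnegative and nondecreasing in the $\xi_i$. So is its product with $H_{A_0}$. Association therefore gives
$$
\operatorname{Cov}(H_A,H_{A'})\le e^{2\lambda d}\operatorname{Cov}(H_{A_0}H_W,H_{A'})+e^{\lambda d}\operatorname{Cov}(H_{A_0\cup W'},H_{A'}).
$$
Furthermore,
$$
\operatorname{Cov}(H_{A_0}H_W,H_{A'})=\operatorname{Cov}(H_{A_0},H_{W\cup A'})+Z_{A_0}\operatorname{Cov}(H_W,H_{A'})-Z_{A'}\operatorname{Cov}(H_{A_0},H_W),
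$$
and the last covariance is nonnegative. The pairs $(A_0\cup W',A')$ and $(A_0,W\cup A')$ are $2d$-separated, and $Z_{W\cup A'}\le e^{\lambda d}Z_{A'}$. Thus
$$
\operatorname{Cov}(H_A,H_{A'})\le2e^{3\lambda d}R(2d)Z_AZ_{A'}+e^{2\lambda d}Z_A\operatorname{Cov}(H_W,H_{A'}).
$$
Apply the mirror image of this argument to $(W,A')$. With $W^*=A'\cap[\min A',\min A'+d)$, it gives
$$
\operatorname{Cov}(H_W,H_{A'})\le2e^{3\lambda d}R(2d)Z_WZ_{A'}+e^{2\lambda d}Z_{A'}\operatorname{Cov}(H_W,H_{W^*}).
$$
Here $Z_W\le e^{\lambda d}$. By Lemma 2.1, (2.1) and (2.3), the last covariance is at most $C\lambda^2e^{2\lambda d-ad}$. Combining these bounds,
$$
R(d)\le e^{6\lambda d}\big(4R(2d)+C\lambda^2e^{-ad}\big).
$$
For $\lambda\le a/24$, iteration yields
$$
R(1)\le C\lambda^2\sum_{k\ge0}4^ke^{(12\lambda-a)2^k}\le C'\lambda^2,
$$
with $C'$ independent of $E$. Adding the points of $E$ from left to right, we obtain $Z_E\le(1+C'\lambda^2)^{|E|}\prod_{i\in E}\mathbb Ee^{\lambda\xi_i}$. Hoeffding's bound $\mathbb Ee^{\lambda(\xi_i-\mathbb E\xi_i)}\le e^{\lambda^2/8}$ completes this case. For $\lambda>a/24$, the trivial bound $e^{\lambda|E|}\le e^{24\lambda^2|E|/a}$ suffices. ∎

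From now on we write $M(A)=\mathbb Ee^{\lambda S_A}$. By Jensen's inequality, $M(A)\ge1$.

**Lemma 3.2.** *Assume (A1) and (A3). Let $g\in\mathcal G$, $|\lambda|\le1$, $n\geq2$, $|A|,|A'|\le s$ and $T=10C_0\lambda^2s+2\log n$. If $(A,A')$ is $(3T/a)$-separated, then*
$$
M(A\cup A')\le(1+Cn^{-2})M(A)M(A').
$$

*Proof.* Put $\zeta=\lambda S_A$, $\zeta'=\lambda S_{A'}$ and $\varphi(z)=\min(e^z,e^T)$. Since $e^z-\varphi(z)\le e^{2z-T}$,
$$
e^{\zeta+\zeta'}\le\varphi(\zeta)\varphi(\zeta')+e^{-T}\big(e^{2\zeta+\zeta'}+e^{\zeta+2\zeta'}\big).
$$
By the Cauchy–Schwarz inequality and Lemma 3.1, the second term has mean at most $2e^{10C_0\lambda^2s-T}=2n^{-2}$. By (2.2) and (2.3), the first has mean at most $M(A)M(A')+Ce^{2T}e^{-3T}$. Finally, $e^{-T}\le n^{-2}$ and $M(A)M(A')\ge1$. ∎

The last lemma is deterministic. It says that, when products of distant terms are small, the worst case is a cluster of $m$ equal terms.

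**Lemma 3.3.** *Let $y_1,\dots,y_\ell\in[-w,w]$, let $m\ge1$ be an integer and let $0<\eta<1$. Then*
$$
\psi\Big(\sum_iy_i\Big)\le\frac1m\sum_i\psi(my_i)+\ell^2e^{\ell w}\Big(\eta\sum_iy_i^2+\eta^{-2}\sum_{j-i\ge m}|y_iy_j|\Big).
$$

*Proof.* We use $0\le\psi(z)\le z^2e^{|z|}$ and $|\psi'(z)|\le|z|e^{|z|}$. Put $y_*=\max|y_i|$ and $J=\{i:|y_i|>\eta y_*\}$.

If $J$ contains $i,j$ with $j-i\ge m$, the left side is at most $\ell^2y_*^2e^{\ell w}\le\ell^2e^{\ell w}\eta^{-2}|y_iy_j|$.

Otherwise $|J|\le m$. Convexity and $\psi(0)=0$ then give $\psi(\sum_Jy_i)\le m^{-1}\sum_J\psi(my_i)$. Restoring the other terms moves the argument by at most $\ell\eta y_*$, within $[-\ell y_*,\ell y_*]$. This changes $\psi$ by at most $\ell^2e^{\ell w}\eta y_*^2$. ∎

## 4. Main results

We begin with a bound for the Laplace transform of the whole sum.

**Lemma 4.1.** *Assume (A1), (A3) and (A4). Fix $\kappa\in(0,1)$ and $\Theta>0$, and put $m=\lceil2(1+\kappa)L_n/\alpha\rceil$. There are positive sequences $q_n\to1$ and $e_n\to0$ such that, for $n$ large enough,*
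$$
\mathbb E\exp\Big(\frac{q_n\theta}mS_n\Big)\le2\exp\Big(\frac nm\big(\mathbb E\psi(\theta g(X_1))+e_n\theta^2h\big)\Big)
$$
*for all $|\theta|\le\Theta$ and all $g\in\mathcal G$ with $\mathbb E|g(X_1)|\le(B+1)h$.*

*Proof.* Put $\lambda=\theta/m$. Let $\ell=2^{k_0}$ be the smallest power of two that is at least $L_n\sqrt{\log n}$. By (A4),
$$
\log n=o(\ell),\qquad\ell=o(L_n^2),\qquad\text{and hence}\qquad\ell^3e^{\ell\Theta V/m}=h^{-o(1)}.\tag{4.1}
$$

*Short blocks.* By (A3), for large $n$ we have $c_k\le h^{2+\kappa}$ for all $k\ge m$. Lemma 2.2 then gives $\mathbb E|g(X_i)g(X_j)|\le Ch^{1+\kappa/2}$ whenever $j-i\ge m$. Also $\mathbb Eg^2(X_1)\le Ch$.

Let $A$ lie in an interval of $\ell$ integers. Apply Lemma 3.3 with $y_i=\lambda g(X_i)\mathbf 1_{\{i\in A\}}$ and $\eta=h^{\kappa/6}$. Since $\log\mathbb Ee^{Y-\mathbb EY}\le\mathbb E\psi(Y)$ for bounded $Y$, we obtain
$$
\begin{aligned}
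\log M(A)&\le\frac{|A|}m\mathbb E\psi(\theta g(X_1))+C|A|\lambda^2\ell^3e^{\ell\Theta V/m}h^{1+\kappa/6}\\
&=\frac{|A|}m\big(\mathbb E\psi(\theta g(X_1))+e_n\theta^2h\big),
\end{aligned}\tag{4.2}
$$
where $e_n=C\ell^3e^{\ell\Theta V/m}h^{\kappa/6}/m$. By (4.1), $e_n\to0$.

*Gaps.* Let $k_1=\lceil\log_2n\rceil$. As $L_n\le\log n$, we have $k_0\le k_1$ for large $n$. For $k_0\le k\le k_1$ put
$$
d_k=\Big\lceil\frac3a\Big(\frac{10C_0\Theta^2}{m^2}\,2^k+2\log n\Big)\Big\rceil.
$$
Let $D$ be the set of integers whose remainder modulo $2^k$ is at least $d_k$ for each of these $k$. The set $D$ has period $2^{k_1}$. By (A4) and (4.1), its density $q_n$ satisfies
$$
0\le1-q_n\le\sum_{k=k_0}^{k_1}d_k2^{-k}\le C\Big(\frac{\log n}{m^2}+\frac{\log n}\ell\Big)\to0.
$$

For $0\le t<2^{k_1}$, let $A_t=\{1\le i\le n:i+t\in D\}$. The set $A_t+t$ lies in $[0,2^{k_1+1})$. Bisect this interval repeatedly until the pieces have length $\ell$, which takes fewer than $4n$ bisections. Whenever halves of length $2^k$ are created, the first $d_k$ integers of the right half lie outside $D$. So Lemma 3.2, with $s=2^k$, applies to the two corresponding parts of $A_t$. Using (4.2) on the final pieces gives
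$$
M(A_t)\le(1+Cn^{-2})^{4n}\exp\Big(\frac nm\big(\mathbb E\psi(\theta g(X_1))+e_n\theta^2h\big)\Big).
$$
The first factor is at most $2$ for large $n$.

*Averaging.* Every $i\in\{1,\dots,n\}$ belongs to exactly $q_n2^{k_1}$ of the sets $A_t$. Hence $q_nS_n=2^{-k_1}\sum_tS_{A_t}$, and convexity gives $\mathbb Ee^{\lambda q_nS_n}\le2^{-k_1}\sum_tM(A_t)$. ∎

We can now prove the main theorem.

**Theorem 4.2.** *Assume (A1)–(A4) and let $N_n=\alpha nh_n/(2\log(1/h_n))$. Fix $\delta\in(0,1)$ and $\varepsilon_0>0$. There is $n_0$ such that, for all $n\ge n_0$ and all $\varepsilon\in(0,\varepsilon_0]$,*
$$
\sup_{x\in\mathbb R}\mathbb P\big(|\hat f_n(x)-\mathbb E\hat f_n(x)|>\varepsilon\big)\le4\,e^{-(1-\delta)N_nI_B(\varepsilon)},\tag{4.3}
$$
$$
\mathbb P\Big(\sup_{x\in\mathbb R}|\hat f_n(x)-\mathbb E\hat f_n(x)|>\varepsilon\Big)\le(16V+8)\frac n{h_n}\,e^{-(1-\delta)N_nI_B(\varepsilon)}.\tag{4.4}
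$$
*At a fixed point $x$ where $f$ is continuous and positive, the bound in (4.3) holds with $I_{f(x)}$ in place of $I_B$, with $n_0$ depending also on $x$.*

*Proof.* The supremum defining $I_B(\varepsilon)$ is attained at the solution $\theta>0$ of $\varepsilon=B\int K(e^{\theta K}-1)$. Thus $\theta\le\Theta:=\varepsilon_0/(B\int K^2)$, and
$$
\varepsilon\le B\theta e^{\Theta V}\int K^2,\qquad I_B(\varepsilon)=B\int\big(\theta Ke^{\theta K}-e^{\theta K}+1\big)\ge\frac{B\theta^2}2\int K^2.
$$
Consequently, uniformly in $\varepsilon\le\varepsilon_0$,
$$
\varepsilon^2+\theta\varepsilon+\theta^2\le CI_B(\varepsilon).\tag{4.5}
$$

*The pointwise bound.* We have $g_x\ge0$ and $\mathbb Eg_x(X_1)\le Bh$. Since $\psi(-z)\le\psi(z)$ for $z\ge0$,
$$
\mathbb E\psi(\pm\theta g_x(X_1))\le h\int\psi(\theta K(v))f(x-hv)\,dv\le Bh\int\psi(\theta K).\tag{4.6}
$$
Apply Markov's inequality and Lemma 4.1 with $\kappa=\delta/2$. For either sign,
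$$
\mathbb P\big(\pm S_n(g_x)>nh\varepsilon\big)\le2\exp\Big(-\frac{nh}m\big(I_B(\varepsilon)-(1-q_n)\theta\varepsilon-e_n\theta^2\big)\Big).\tag{4.7}
$$
By (4.5), the inner bracket is $(1-o(1))I_B(\varepsilon)$, uniformly in $\varepsilon$. Also $nh/m\sim N_n/(1+\delta/2)$. This proves (4.3).

If $f$ is continuous at $x$, the middle term of (4.6) is at most
$$
hf(x)\int\psi(\theta K)+h\theta^2e^{\Theta V}\int K^2(v)\,|f(x-hv)-f(x)|\,dv.
$$
The last integral tends to zero, so its contribution can be absorbed in $e_n$. The same argument, with $\theta$ and $\Theta$ defined from $f(x)$ instead of $B$, proves the last assertion.

*The uniform bound.* The function $x\mapsto\mathbb E(K_1+K_2)((x-X_1)/h)$ is continuous and nondecreasing, with limits $0$ and $2V$. Choose $-\infty=x_0<\dots<x_J=+\infty$, with $J\le2Vn/h+1$, so that its increments between consecutive points are at most $h/n$. Define
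$$
g_j^+(y)=K_1\Big(\frac{x_j-y}h\Big)-K_2\Big(\frac{x_{j-1}-y}h\Big),\qquad
g_j^-(y)=K_1\Big(\frac{x_{j-1}-y}h\Big)-K_2\Big(\frac{x_j-y}h\Big).
$$
These functions belong to $\mathcal G$, and $\mathbb E(g_j^+-g_j^-)(X_1)\le h/n$. For real $x\in[x_{j-1},x_j]$ we have $g_j^-\le g_x\le g_j^+$. It follows that
$$
S_n(g_j^-)-h\le S_n(g_x)\le S_n(g_j^+)+h,
$$
and that
$$
\mathbb E|g_j^\pm(X_1)|\le(B+1)h,\qquad\mathbb E\psi(\pm\theta g_j^\pm(X_1))\le Bh\int\psi(\theta K)+\frac{Ch}n.
$$
By Lemma 4.1, each of the $2J$ events $\{\pm S_n(g_j^\pm)>nh\varepsilon-h\}$ has probability at most $e^{Ch/m}$ times the right side of (4.7). As $e^{Ch/m}\le2$ for large $n$, summing gives (4.4). ∎

Since $n_0$ does not depend on $\varepsilon$, the theorem also gives a rate of convergence.

**Corollary 4.3.** *Assume (A1)–(A4) and $N_n/\log n\to\infty$. Then, almost surely,*
$$
\sup_{x\in\mathbb R}|\hat f_n(x)-\mathbb E\hat f_n(x)|=O\Bigg(\sqrt{\frac{\log n\,\log(1/h_n)}{nh_n}}\Bigg).
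$$

*Proof.* In (4.4), take $\varepsilon$ equal to a large multiple of $(\log n/N_n)^{1/2}$. By (4.5) and $n/h_n\le n^2$, the probabilities are summable. ∎

We now drop (A3) and (A4). The next result uses the odd and even blocks of [7], but compares them with independent blocks through a bounded test function.

**Theorem 4.4.** *Assume (A1) and (A2). For all $x\in\mathbb R$, $\varepsilon>0$ and integers $1\le p\le n/2$,*
$$
\mathbb P\big(|\hat f_n(x)-\mathbb E\hat f_n(x)|>\varepsilon\big)\le4\exp\Big(-\frac{nh}pI_B(\varepsilon/4)\Big)+\frac C{nh^2\varepsilon^2}\sum_{k>p}c_k^{1/3}.\tag{4.8}
$$
*In particular, suppose that the conditions of [7, Theorem 4.3] hold, namely*
$$
\frac{nh_n^2}{p_n}\to\infty,\qquad\sup_n\frac{nh_n^2}{p_n^2}\,e^{nh_n/p_n}\sum_{k>p_n}c_k^{1/3}<\infty.
$$
*Then, for fixed $\varepsilon$ and large $n$, the left side of (4.8) is at most $5\exp\big(-\min\{1,I_B(\varepsilon/4)\}\,nh_n/p_n\big)$.*

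*Proof.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $p$, the last possibly shorter. Consider the blocks of one parity, of which there are at most $n/p$. Let $W$ be the sum of the corresponding variables $S_A(g_x)$, and let $W'$ be the sum of independent copies of them. Put $t=nh\varepsilon/4$.

By convexity of $\psi$, each block satisfies $\log\mathbb Ee^{\pm\theta S_A/p}\le\mathbb E\psi(\pm\theta g_x(X_1))$. So (4.6) and Markov's inequality give
$$
\mathbb P(\pm W'>t)\le\exp\big(-(nh/p)I_B(\varepsilon/4)\big).
$$
Detach the blocks one at a time, applying (2.2) to sines and cosines, as in Newman [12]. This gives
$$
|\mathbb Ee^{iuW}-\mathbb Ee^{iuW'}|\le u^2\Delta,\qquad\Delta=Cn\sum_{k>p}c_k^{1/3}.
$$
Fix a smooth $\varphi$ with $\mathbf 1_{[2,\infty)}\le\varphi\le\mathbf 1_{(1,\infty)}$. Write $\varphi''(z)=\int e^{iuz}\chi(u)\,du$ with $\chi$ integrable. Then $\varphi(z)=\int(1+iuz-e^{iuz})u^{-2}\chi(u)\,du$. Since $W$ and $W'$ are bounded and centered,
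$$
\mathbb P(\pm W>2t)\le\mathbb E\varphi(\pm W/t)\le\mathbb P(\pm W'>t)+\Delta t^{-2}\int|\chi|.
$$
Summing over signs and parities proves (4.8). Under the conditions of [7], its last term is at most $C\varepsilon^{-2}\big(p_n/(nh_n^2)\big)^2e^{-nh_n/p_n}$, which is $o(e^{-nh_n/p_n})$. ∎

## 5. Some examples

We construct sequences showing that the exponent in Theorem 4.2 cannot be improved. Fix $\alpha,B>0$ and $\gamma\in[0,1)$, and put $\rho=e^{-\alpha/2}$.

Let $\omega_j$, $j\in\mathbb Z$, be independent and uniform on $[0,1]$. Call $j$ *open* if $\omega_j<\rho$ and *closed* otherwise. A *run* is a maximal interval of open sites. A given site lies in a run of length $r\geq1$ with probability $r(1-\rho)^2\rho^r$. It therefore lies in a run of length at least $r$ with probability
$$
\pi_r=\rho^r\big(r(1-\rho)+\rho\big)\in[\rho^r,r\rho^r].
$$
Set $U_i=\omega_i$ if $i$ is closed. If $i$ lies in a run $R$ of length $r$, set
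$$
U_i=\pi_{r+1}+(\pi_r-\pi_{r+1})\Big(\max_{j\in R}\omega_j/\rho\Big)^r.
$$
Given the set of open sites, this value is uniform on $[\pi_{r+1},\pi_r]$. As $\pi_1=\rho$, each $U_i$ is uniform on $[0,1]$. It is also nondecreasing in $\omega$, because shortening or destroying the run of $i$ moves $U_i$ to a higher interval.

Put $\beta=2(1-\gamma)/B$, $Q(u)=\beta(1-\sqrt{1-u})$ and $Y_i=Q(U_i)$. Note that $\beta u/2\le Q(u)\le\beta u$. Let the variables $\tau_i$ be independent of each other and of $\omega$. With probability $1-\gamma$ let $\tau_i=\beta$, and otherwise draw $\tau_i$ from the density on $[-2\gamma/B,0]$ that increases linearly from zero. Finally, define
$$
X_i=\min(Y_i,\tau_i).\tag{5.1}
$$
The density $f$ of $X_i$ is triangular on $[-2\gamma/B,\beta]$, with maximum $B$ at the origin. It is continuous on $\mathbb R$ when $\gamma>0$.

**Lemma 5.1.** *The sequence (5.1) satisfies (A1) and $c_k=O(k^3e^{-\alpha k})$. In particular, it satisfies (A3).*

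*Proof.* The sequence is bounded and stationary. It is associated because its terms are nondecreasing functions of independent variables. For $k\ge1$, $c_k=(1-\gamma)^2\operatorname{Cov}(Y_0,Y_k)$.

Let $Y_0^{(s)}$ be the value of $Y_0$ when all sites to the right of $s$ are declared closed. Then $Y_0=\sum_{s\ge0}\Delta_s$, where $\Delta_0=Y_0^{(0)}$ and $\Delta_s=Y_0^{(s)}-Y_0^{(s-1)}$. For $s\ge1$, $\Delta_s$ vanishes unless $0,\dots,s$ are all open, and in that case both its terms lie in $[0,\beta\pi_s]$. Hence, for all $s\ge0$,
$$
|\Delta_s|\le\beta(s+1)\rho^s\,\mathbf 1\{1,\dots,s\text{ are open}\}.
$$
Symmetrically, $Y_k=\sum_{t\ge0}\Delta'_t$, where $\Delta'_t$ depends only on $(\omega_j)_{j\ge k-t}$ and
$$
|\Delta'_t|\le\beta(t+1)\rho^t\,\mathbf 1\{k-t,\dots,k-1\text{ are open}\}.
$$
If $s+t<k$, then $\Delta_s$ and $\Delta'_t$ are independent. If $s+t\ge k$, the product of the two indicators has mean at most $\rho^{k-1}$, and the product of their means obeys the same bound. Therefore
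$$
\operatorname{Cov}(Y_0,Y_k)\le2\beta^2\rho^{k-1}\sum_{s+t\ge k}(s+1)(t+1)\rho^{s+t}=O(k^3\rho^{2k}).\qquad∎
$$

**Theorem 5.2.** *Consider the sequence (5.1). Assume (A2), $h_n\to0$ and $N_n\to\infty$, and put $x_n=h_nL_n$. Then, for every $\varepsilon>0$,*
$$
\liminf_{n\to\infty}\frac1{N_n}\log\mathbb P\big(\hat f_n(x_n)-\mathbb E\hat f_n(x_n)>\varepsilon\big)\ge-\frac{I_B(\varepsilon)}{1-\gamma}.
$$

*Proof.* Let $t_1<t_2<\dots$ be the positive closed sites. The stretches strictly between consecutive closed sites are independent and identically distributed, and have length $r\ge0$ with probability $(1-\rho)\rho^r$.

Given $r\ge1$, the common value $u$ of the $U_i$ in a stretch is uniform on $[\pi_{r+1},\pi_r]$. The number $\nu_r$ of its sites with $\tau_i=\beta$ is binomial with parameters $r$ and $1-\gamma$, independently of $u$. At these sites $X_i=Q(u)$. For the $j$-th stretch put
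$$
T_j=\nu_r\,K\Big(\frac{x_n-Q(u)}h\Big)\mathbf 1\{Q(u)\ge h\},
$$
with $T_j=0$ if the stretch is empty.

Let $J=\lfloor n(1-\rho-\sqrt h)\rfloor$. Hoeffding's inequality for the number of closed sites gives $\mathbb P(t_{J+1}>n)\le e^{-2nh}$. Since $K\ge0$ and $\mathbb E\hat f_n\le B$,
$$
\mathbb P\big(\hat f_n(x_n)-\mathbb E\hat f_n(x_n)>\varepsilon\big)\ge\mathbb P(\Sigma_n>B+\varepsilon)-e^{-2nh},\qquad\Sigma_n=\frac1{nh}\sum_{j\le J}T_j.\tag{5.2}
$$

Put $m_*=2L_n/\alpha$, so that $\rho^{m_*}=h$, and put $\mu=(1-\gamma)m_*$. Fix $\theta\in\mathbb R$. Use $\pi_r-\pi_{r+1}=r(1-\rho)^2\rho^r$ and substitute $Q(u)=x_n-hv$, for which $|du|=hf(x_n-hv)\,dv/(1-\gamma)$. This gives
$$
\frac{\mu(1-\rho)}h\,\mathbb E\big(e^{\theta T_1/\mu}-1\big)=\int_{L_n-Q(\rho)/h}^{L_n-1}\frac{m_*}r\,\mathbb E\big(e^{\theta\nu_rK(v)/\mu}-1\big)f(x_n-hv)\,dv,\tag{5.3}
$$
where $r=r_n(v)$ is determined by $\pi_{r+1}<u\le\pi_r$.

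On the domain of integration, $h/\beta\le u\le r\rho^r$, so $r\le2m_*$ for large $n$. As $\nu_r\le r$, the integrand is bounded in absolute value by $CK(v)$. For fixed $v$, $u$ is of order $hL_n$ and $\rho^{r+1}\le u\le r\rho^r$. Hence $r/m_*\to1$, the bounded variables $\nu_r/\mu$ tend to $1$ in probability, and $f(x_n-hv)\to B$. By dominated convergence, (5.3) tends to
$$
\Gamma(\theta)=B\int(e^{\theta K}-1).
$$

Let $s_n=nh/\mu=N_n/(1-\gamma)$, which tends to infinity. Since $J\sim(1-\rho)n$ and the $T_j$ are independent,
$$
s_n^{-1}\log\mathbb Ee^{s_n\theta\Sigma_n}\to\Gamma(\theta)\qquad\text{for all }\theta\in\mathbb R.
$$
The function $\Gamma$ is finite and differentiable on $\mathbb R$. The Gärtner–Ellis theorem [2, Theorem 2.3.6] therefore gives $\liminf s_n^{-1}\log\mathbb P(\Sigma_n\in O)\ge-\inf_O\Gamma^*$ for every open set $O$, where $\Gamma^*$ is the Legendre transform of $\Gamma$.

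For $z>0$ we have $\Gamma^*(B+z)=I_B(z)$, and $I_B$ is continuous and increasing. So the infimum over $O=(B+\varepsilon,\infty)$ equals $I_B(\varepsilon)$. As $N_n=o(nh)$, the term $e^{-2nh}$ in (5.2) is negligible. ∎

Theorems 4.2 and 5.2 together give the exact worst-case rate.

**Corollary 5.3.** *Assume (A2), (A4) and $N_n/\log n\to\infty$, and fix $\varepsilon>0$. Every sequence satisfying (A1) and (A3) obeys*
$$
\limsup_{n\to\infty}\frac{\log(1/h_n)}{nh_n}\log\mathbb P\Big(\sup_{x\in\mathbb R}|\hat f_n(x)-\mathbb E\hat f_n(x)|>\varepsilon\Big)\le-\frac\alpha2I_B(\varepsilon).
$$
*For the sequence (5.1) with $\gamma=0$, the limit exists and equality holds. The right side cannot be lowered even if $f$ is required to be continuous. The same statements hold with the supremum outside the probability, and then $N_n\to\infty$ may replace $N_n/\log n\to\infty$.*

*Proof.* For the upper bounds, let $\delta\to0$ in (4.3) and (4.4), noting that $\log(n/h_n)\le2\log n$. The lower bounds follow from Theorem 5.2, with $\gamma=0$ or, for continuous densities, with $\gamma\downarrow0$. ∎

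This optimality concerns fixed $\varepsilon$ and the worst case for given $\alpha$ and $B$. A particular sequence, or a particular fixed point, may have a better rate. Bandwidths decreasing as slowly as $1/\log n$, and covariances decreasing more slowly than geometrically, are covered only by Theorem 4.4, for which no optimality is claimed.
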